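# The Price of Translation Invariance in Large Ensembles of Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_1$-penalized estimator of Koltchinskii and Yuan (2008) is considered in a sparse additive model, and the best rate that any choice of translation invariant kernels can give it is determined. When the regularization parameter $\varepsilon$ is above the noise level, the excess risk for the target $e^x$ is at least of order $\sqrt{\varepsilon/n}$ for every such dictionary. An explicit kernel attains this order for every sparse additive target with twice differentiable components. With the usual tuning, the optimal rate is $(\log N)^{1/4}n^{-3/4}$, however smooth the kernels are.

## 1 Introduction

Consider the regression model $Y=f_*(X)+\xi$. The design $X=(X^{(1)},\dots,X^{(p)})$ has distribution $\Pi$ on $[0,1]^p$, with a density between $\pi_0$ and $1/\pi_0$. The noise $\xi$ is independent of $X$ and has mean zero and finite variance. Its density $q$ is absolutely continuous, with $I:=\int q'^2/q<\infty$. Gaussian noise is an example, and so is the bounded noise with density $\cos^2(\pi t/2)$ on $[-1,1]$. The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$. Subscripts $\Pi$ and $n$ indicate true and empirical $L_2$ norms and inner products. The loss is $(y-t)^2/2$, so the excess risk is $\mathcal E(g)=\|g-f_*\|_\Pi^2/2$.

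A dictionary consists of continuous kernels $K_1,\dots,K_N$ with $K_j(x,x)\le1$ and reproducing kernel Hilbert spaces (RKHS) $\mathcal H_j$. Put $\|g\|_{\ell_1}:=\inf\{\sum_j\|g_j\|_{\mathcal H_j}:g=\sum_jg_j\}$, and read $\log N$ as $\log(N\vee2)$. We study $\hat f^\varepsilon=\hat\mu+\sum_j\hat f_j$, where

$$(\hat\mu,\hat f_1,\dots,\hat f_N)\in\operatorname*{argmin}_{\mu\in\mathcal N,\ f_j\in\mathcal H_j}\Big[\frac12\Big\|Y-\mu-\sum_jf_j\Big\|_n^2+\varepsilon\sum_j\|f_j\|_{\mathcal H_j}\Big].\tag{1.1}$$

Here $\mathcal N=\mathbb R$, so the intercept is not penalized, as in the COSSO of Lin and Zhang (2006). For $p=1$ our lower bound also covers $\mathcal N=\{0\}$.

Koltchinskii and Yuan (2008) analyzed this penalty with $\varepsilon\ge D\sqrt{\log N/n}$. This choice suppresses irrelevant kernels and requires no knowledge of smoothness. If the relevant kernels have eigenvalues $O(m^{-2\beta})$, their oracle inequality gives, at fixed sparsity, a remainder of order

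$$n^{-2\beta/(2\beta+1)}+\zeta(f)\varepsilon^2+\frac{\log N}{n}.$$

The quantity $\zeta(f)$ is finite when the components of the oracle $f$ lie in the ranges of the kernel integral operators. Smoother kernels improve the first term but shrink these ranges. One may therefore ask how good the estimator becomes when the dictionary is chosen in the best possible way.

We answer this question for translation invariant kernels. Call a dictionary *stationary* if each kernel has the form

$$K_j(x,y)=k_j(x^{(l)}-y^{(l)}),\qquad l=l(j),$$

with $k_j$ an even, continuous, nonnegatively definite function. A coordinate may carry any number of kernels. Gaussian and Matérn kernels of all widths, periodic kernels and single Fourier features are included. The dictionary may depend on $n$, on $\varepsilon$ and even on $f_*$. For $f_*(x)=\exp(x^{(1)})$ and $D\sqrt{\log N/n}\le\varepsilon\le n^{-2/5}$, we show that the smallest excess risk of a stationary dictionary is of exact order

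$$\sqrt{\varepsilon/n}.\tag{1.2}$$

Thus no stationary dictionary guarantees a rate better than $n^{-3/4}$ on a class that contains this analytic function, although $n^{-2\beta/(2\beta+1)}$ is smaller as soon as $\beta>3/2$.

Two features are jointly responsible for (1.2).

- *Translation invariance.* The group Lasso over B-splines is (1.1) with nonstationary kernels and the same kind of tuning. It attains $n^{-2s/(2s+1)}$, up to a logarithm, for components of smoothness $s$ (Huang, Horowitz and Wei, 2010).
- *The single penalty.* Adding a penalty on empirical $L_2$ norms gives minimax or nearly minimax rates (Meier, van de Geer and Bühlmann, 2009; Koltchinskii and Yuan, 2010; Raskutti, Wainwright and Yu, 2012; Suzuki and Sugiyama, 2013).

The closest earlier results concern boundary effects for a given kernel. Rice and Rosenblatt (1983) found them for smoothing splines. Karvonen, Santin and Wenzel (2025) and Wenzel and Santin (2026) describe the boundary conditions hidden in range assumptions for Sobolev kernels. Li, Zhang and Lin (2023) prove a saturation bound for ridge regression with a fixed kernel; its exponent approaches the parametric one as $\beta$ grows. We know of no earlier bound that is uniform over all translation invariant kernels, or over kernels learned from their convex hulls. The inequality behind (1.2) also appears to be new for a single kernel (Corollary 2). We do not treat kernels that couple the relevant coordinate with others, or values of $\varepsilon$ below the noise level.

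Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L_2[0,1]$, and $c,C$ are positive constants that may change from line to line. We often use the following inequality, valid on an interval $\Delta$ of length $a$:

$$\sup_\Delta\phi^2\le\frac2a\int_\Delta\phi^2+2a\int_\Delta\phi'^2.\tag{1.3}$$

## 2 Bounding the residual

This section is deterministic. Let $f_0(x):=e^x$. Let $k$ be any even, continuous, nonnegatively definite function, with no normalization. Denote by $(\mathcal H_k,\|\cdot\|_k)$ its RKHS on $[0,1]$, and put $T\psi(x):=\int_0^1k(x-y)\psi(y)\,dy$. Let $\mathcal N$ be either $\{0\}$ or the space of constants.

Define $\psi=R\phi$ as the unique solution of

$$\psi+T\psi-\phi\in\mathcal N,\qquad\psi\perp\mathcal N.\tag{2.1}$$

With $R_0:=(1+T)^{-1}$, we have $R=R_0$ in the first case and $R=R_0-\langle\cdot,R_01\rangle R_01/\langle1,R_01\rangle$ in the second. The operator $R$ is self-adjoint, satisfies $0\le R\le1$, and commutes with the reflection $x\mapsto1-x$. Set $[\phi,\chi]:=\langle\phi,R\chi\rangle$. Then $R\phi$ is the residual of a ridge fit to $\phi$, and

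$$[\phi,\phi]=\min_{\mu\in\mathcal N,\ v\in\mathcal H_k}\big(\|\phi-\mu-v\|^2+\|v\|_k^2\big).\tag{2.2}$$

Let $\varphi_{2l-1}:=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l}:=\sqrt2\sin(2\pi lx)$. The quantity

$$\tau(V):=\sum_{m=1}^{2V}[\varphi_m,\varphi_m]$$

measures how much of the first $V$ frequencies the kernel leaves unfitted. Finally, put $\|\phi\|_W^2:=\|\phi\|^2+W^{-2}\|\phi'\|^2$ for $\phi\in H^1[0,1]$, and let $\|\cdot\|_{W,*}$ be the dual norm.

**Theorem 1** *For each $c_0\in(0,1]$ there are integers $M,W_0$ and a constant $C$, depending only on $c_0$, with the following property. Suppose that an integer $W\ge W_0$ satisfies*

$$\tau(V)\ge c_0V\quad\text{for }V=W\text{ and }V=MW.$$

*Let $\nu$ be a finite signed measure on $[0,1]$ that annihilates $\mathcal N$, let $\mu\in\mathcal N$, and suppose that*

$$\|\nu\|_{W,*}+\|\mu+k*\nu-f_0\|\le\delta .$$

*Then*

$$|\nu(f_0)|\le CW\delta^2+2\delta\sqrt{[f_0,f_0]}.$$

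In the application, $k$ will be the learned kernel and $\nu$ the empirical measure of the residuals. The constants do not depend on $k$, so it does not matter how the data select the kernel.

The proof uses the classical fact that the resolvent of a convolution on an interval commutes with differentiation up to rank two (Krein, 1955). Identity (2.7) below is a version of the inversion formula of Gohberg and Semencul (1972), modified to accommodate a rough perturbation.

**Proof.** *Step 1: a Green identity.* For $\psi\in C^1[0,1]$,

$$(T\psi)'=T\psi'+\psi(0)k(\cdot)-\psi(1)k(\cdot-1).\tag{2.3}$$

Hence $T$ is compact on both $C[0,1]$ and $C^1[0,1]$. Since $1+T$ is injective, $R$ is bounded on both spaces.

For $\psi,\eta\in C^1$ we have $\langle(T\psi)',\eta\rangle+\langle\psi,(T\eta)'\rangle=0$. For smooth $k$ this holds because $k'$ is odd. The general case follows from (2.3) by uniform approximation of $k$. Together with (2.1), this gives, for $\phi,\chi\in C^1$,

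$$[\phi',\chi]+[\phi,\chi']=R\phi(1)\,R\chi(1)-R\phi(0)\,R\chi(0).\tag{2.4}$$

Suppose that $\psi=R\phi$ vanishes at $0$ and $1$. Then (2.1) and (2.3) give $\psi'+T\psi'=\phi'$, and $\int\psi'=0$. Therefore

$$R\phi(0)=R\phi(1)=0\quad\Longrightarrow\quad(R\phi)'=R\phi'.\tag{2.5}$$

*Step 2: reduction to two boundary terms.* Let $\omega:=\nu+(\mu+k*\nu-f_0)\,dx$, so that $\|\omega\|_{W,*}\le\delta$. By the Riesz theorem,

$$\omega(\psi)=\langle\omega_0,\psi\rangle+W^{-1}\langle\omega_1,\psi'\rangle,\qquad\|\omega_0\|^2+\|\omega_1\|^2\le\delta^2.$$

For $\phi\in C^1$ and $\psi=R\phi$, (2.1) yields

$$\nu(\phi)=\nu(\psi)+\langle k*\nu,\psi\rangle=\omega(\psi)+[f_0,\phi].$$

Define

$$\Lambda(\phi):=\nu(\phi)-\langle\omega_0,R\phi\rangle-W^{-1}\langle\omega_1,R\phi'\rangle .$$

Then $|\Lambda(\phi)|\le2\delta\|\phi\|_W$. Since $f_0'=f_0$ and $\|Rf_0\|^2\le[f_0,f_0]$, we also have $|\Lambda(f_0)-\nu(f_0)|\le2\delta\sqrt{[f_0,f_0]}$. It is therefore enough to prove that $|\Lambda(f_0)|\le CW\delta^2$.

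The functional $\Lambda(\phi)-[f_0,\phi]$ equals $W^{-1}\langle\omega_1,(R\phi)'-R\phi'\rangle$. By (2.5), it vanishes whenever $R\phi(0)=R\phi(1)=0$. Hence there are real numbers $b_0,b_1$ with

$$\Lambda(\phi)=[f_0,\phi]+b_1R\phi(1)+b_0R\phi(0),\qquad\phi\in C^1.\tag{2.6}$$

We will need no bound on $b_0$ or $b_1$.

*Step 3: sliding a test function into the interval.* Let $\phi\in C^2(\mathbb R)$ be supported in $[0,1]$ and satisfy $R\phi(0)=R\phi(1)=0$. For $t\in[-1,0]$, let $\phi_t$ be the restriction of $\phi(\cdot+t)$ to $[0,1]$, and let $\chi_t(x):=\phi_t(1-x)$. Put

$$A(t):=R\phi_t(1),\qquad B(t):=R\phi_t(0).$$

Both functions vanish at $t=-1$ and $t=0$. Their derivatives are $A'=R\phi_t'(1)$ and $B'=R\phi_t'(0)$. By (2.4),

$$\frac d{dt}[\phi_t,\phi_t]=A^2-B^2,\qquad\frac d{dt}[\phi_t',\phi_t']=A'^2-B'^2 .$$

Write $r:=Rf_0$, $a_1:=b_1+r(1)$ and $a_0:=b_0-r(0)$. Using $f_0'=f_0$, (2.4) and (2.6), we get

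$$\begin{aligned}U_1(t)&:=\Lambda(\phi_t+\phi_t')=a_1A+a_0B+b_1A'+b_0B',\\U_2(t)&:=\Lambda(\chi_t+\chi_t')=a_1B+a_0A-b_1B'-b_0A'.\end{aligned}$$

Let $\kappa:=b_1^2-b_0^2$. Multiplying $U_1+U_2$ by $U_1-U_2$ gives

$$\begin{aligned}U_1^2-U_2^2={}&(a_1^2-a_0^2)(A^2-B^2)+\kappa(A'^2-B'^2)\\&+\frac12\frac d{dt}\Big((a_1+a_0)(b_1+b_0)(A+B)^2+(a_1-a_0)(b_1-b_0)(A-B)^2\Big).\end{aligned}$$

By (2.4), $r(1)^2-r(0)^2=2[f_0,f_0]$. So (2.6) gives $a_1^2-a_0^2=2\Lambda(f_0)+\kappa$. Integrating over $t$, we obtain

$$2\Lambda(f_0)[\phi,\phi]+\kappa\big([\phi,\phi]+[\phi',\phi']\big)=\int_{-1}^0(U_1^2-U_2^2)\,dt.\tag{2.7}$$

*Step 4: taking traces at two scales.* Let $V\in\{W,MW\}$. In the span of $\varphi_1,\dots,\varphi_{2V}$, consider the subspace $\mathcal L$ defined by

$$\phi(0)=\phi'(0)=\phi''(0)=R\phi(0)=R\phi(1)=0 .$$

It has codimension at most five. By periodicity, its elements extended by zero satisfy the conditions of Step 3. Let $s_0(V)$ and $s_1(V)$ be the traces on $\mathcal L$ of the forms $[\phi,\phi]$ and $[\phi,\phi]+[\phi',\phi']$.

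On the full span, these traces are $\tau(V)$ and

$$\sum_{l\le V}(1+4\pi^2l^2)\big([\varphi_{2l-1},\varphi_{2l-1}]+[\varphi_{2l},\varphi_{2l}]\big).$$

The frequencies $l>c_0V/4$ contribute at least $c_0V/2$ to $\tau(V)$. Restriction to $\mathcal L$ lowers the two traces by at most $5$ and $5(1+4\pi^2V^2)$. Thus, for $W_0$ large,

$$c_0V/2\le s_0(V)\le2V,\qquad c_1V^2\le\gamma(V):=\frac{s_1(V)}{s_0(V)}\le C_1V^2,$$

where $c_1,C_1$ depend only on $c_0$. Fix $M$ with $c_1M^2\ge2C_1$. Then $\gamma(MW)\ge2\gamma(W)$.

For fixed $t$, the maps $\phi\mapsto U_1(t)$ and $\phi\mapsto U_2(t)$ are linear functionals on $(\mathcal L,\|\cdot\|)$. Their norms are at most

$$2\delta(1+2\pi V)(1+2\pi V/W)\le C\delta W.$$

Hence their squares, summed over an orthonormal basis of $\mathcal L$, are at most $C\delta^2W^2$. Sum (2.7) over such a basis and divide by $s_0(V)$:

$$|2\Lambda(f_0)+\kappa\gamma(V)|\le CW\delta^2,\qquad V=W,\ MW.$$

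Since $\gamma(MW)\ge2\gamma(W)$, eliminating $\kappa$ between these two inequalities gives $|\Lambda(f_0)|\le CW\delta^2$. ∎

Without noise, Theorem 1 bounds from below the product of the squared bias and the variance factor of kernel ridge regression.

**Corollary 2** *There is an absolute constant $c>0$ such that, for every $k$ with $k(0)\le1$ and every $\lambda\in(0,1]$, the smoother $S_\lambda:=T(T+\lambda)^{-1}$ satisfies*

$$\|f_0-S_\lambda f_0\|^2\,\big(1+\operatorname{tr}S_\lambda^2\big)\ge c\lambda .$$

*In particular, if the eigenvalues of $T$ are $O(m^{-2\beta})$ with $\beta>1/2$, then $f_0$ is not in the range of $T^{1/2+1/(4\beta)}$.*

**Proof.** Apply Theorem 1 to $k/\lambda$ with $\mathcal N=\{0\}$, so that $R=1-S_\lambda$. For $V\ge2\operatorname{tr}S_\lambda^2$,

$$\tau(V)\ge2V-(2V\operatorname{tr}S_\lambda^2)^{1/2}\ge V.$$

So we can take $c_0=1$ and $W\le C(1+\operatorname{tr}S_\lambda^2)$. With $\nu=Rf_0\,dx$ and $\delta=2\|Rf_0\|$, the theorem gives $[f_0,f_0]\le CW\|Rf_0\|^2$. On the other hand, $\|T\|\le1$ implies $[f_0,f_0]\ge\lambda\|f_0\|^2/2$. This proves the first claim.

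Under the eigenvalue condition, $\operatorname{tr}S_\lambda^2=O(\lambda^{-1/(2\beta)})$. If $f_0$ were in the range of $T^a$ with $a=1/2+1/(4\beta)<1$, dominated convergence would give $\|f_0-S_\lambda f_0\|^2=o(\lambda^{2a})$. This contradicts the first claim. ∎

For translation invariant kernels, then, the usual eigenvalue and range assumptions cannot be chosen independently, even for an analytic target.

## 3 Sharp bounds on the excess risk

Throughout this section $\alpha\in(0,1)$ is fixed. Constants may depend on $\alpha$, $\pi_0$ and the law of $\xi$. They do not depend on $n,p,N,\varepsilon$ or the dictionary.

**Theorem 3** *Let $f_*(x)=\exp(x^{(1)})$. There are constants $c,D,n_0$ such that, for all $n\ge n_0$, all stationary dictionaries with $\log N\le n^{1/5}$, and all*

$$D\sqrt{\frac{\log N}n}\le\varepsilon\le1,$$

*with probability at least $1-\alpha$,*

$$\mathcal E(\hat f^\varepsilon)\ge c\sqrt{\frac\varepsilon n}.$$

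*The same holds if the kernels that do not involve the first coordinate are arbitrary.*

Informally, the rate arises as follows. The identity $r(1)^2-r(0)^2=2[f_0,f_0]$ forces a bias of order at least $\sqrt\varepsilon$ at an endpoint. A translation invariant kernel can confine this bias to a layer of width $h$ only by resolving the scale $h$ everywhere, which takes about $1/h$ degrees of freedom. The total error is then about $\varepsilon h+1/(nh)\ge2\sqrt{\varepsilon/n}$.

**Proof.** Put

$$u:=\hat f^\varepsilon-f_*,\qquad\theta_j:=\|\hat f_j\|_{\mathcal H_j},\qquad\Theta:=\sum_j\theta_j,\qquad z_i:=Y_i-\hat f^\varepsilon(X_i)=\xi_i-u(X_i).$$

Functions on $[0,1]$ are regarded as functions of $x^{(1)}$. Let $J_1$ index the kernels acting on this coordinate, and define

$$k:=\frac1\varepsilon\sum_{j\in J_1}\theta_jk_j,\qquad\nu:=\frac1n\sum_iz_i\,\delta_{X_i^{(1)}},\qquad g:=\sum_{j\in J_1}\hat f_j.\tag{3.1}$$

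The optimality conditions for (1.1) imply that $\nu$ annihilates $\mathcal N$ and that $\varepsilon\hat f_j=\theta_jn^{-1}\sum_iz_iK_j(X_i,\cdot)$. Consequently $g=k*\nu$ and $\langle z,\hat f^\varepsilon\rangle_n=\varepsilon\Theta$.

The norm of $\mathcal H_k$ is given by

$$\|v\|_k^2=\min\Big\{\varepsilon\sum_j\frac{\|v_j\|^2_{\mathcal H_j}}{\theta_j}:\ v=\sum_jv_j\Big\},\tag{3.2}$$

where the sums run over $j\in J_1$ with $\theta_j>0$. In particular, $\|g\|_k^2\le\varepsilon\Theta$ and $\|v\|_{\ell_1}^2\le\Theta\|v\|_k^2/\varepsilon$.

*Step 1: preliminary bounds.* Apply Lemma 5 to the dictionary enlarged by the kernels $1$ and $f_*(x)f_*(y)/9$. Apply Lemma 6 to the dictionary further enlarged by $\varphi_m(x)\varphi_m(y)/2$, $m\le n$. Both conclusions hold on an event $E$ of probability at least $1-\alpha/2$, with

$$\varepsilon_0\le\frac{C\varepsilon}D,\qquad r_n\le\frac{C\log N\log^3n}n\le C\min(\varepsilon^2,n^{-4/5})\log^3n.$$

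Suppose that $E$ holds and $\|u\|_\Pi\le n^{-1/5}$. Since $\|\hat f^\varepsilon-\hat\mu\|_\infty\le\Theta$ and $f_*$ is not constant, $\Theta\ge c_2>0$. Also $|\hat\mu|\le C+\Theta$. So the $\ell_1$-norm of $u$ in either enlarged dictionary is at most $C\Theta$. For $D$ large,

$$\nu(f_0)=\langle z,\hat f^\varepsilon-u\rangle_n=\varepsilon\Theta-\langle\xi,u\rangle_n+\|u\|_n^2\ge\varepsilon\Theta/2.\tag{3.3}$$

On the other hand,

$$\nu(f_0)=\langle\xi,f_*\rangle_n-\langle u,f_*\rangle_n\le3\|u\|_\Pi+C\varepsilon_0\Theta.$$

Together with Lemma 6, this gives

$$c_2\le\Theta\le C\|u\|_\Pi/\varepsilon,\qquad\|u\|_n^2\le C\|u\|_\Pi^2+Cr_n\Theta^2.\tag{3.4}$$

In particular, $r_n\Theta/\varepsilon\le1$ for $n\ge n_0$.

*Step 2: the main implication.* We claim that for each fixed $\delta\in[n^{-1/2},n^{-1/5}]$ there is an event $E_\delta$ of probability at least $1-\alpha/4$ such that, on $E\cap E_\delta$,

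$$\|u\|_n\vee\|u\|_\Pi\le\delta\quad\Longrightarrow\quad\varepsilon\Theta\le Cn\delta^4.\tag{3.5}$$

Assume $E$ and the left side of (3.5). For $m\le n$, let $(\mu_m,v_m)$ attain the minimum in (2.2) for $\phi=\varphi_m$. Then $|\mu_m|\le2+\|v_m\|_{\ell_1}$. Lemma 6 and (3.2) give

$$\begin{aligned}\|\varphi_m-\mu_m-v_m\|_n^2+\|v_m\|_k^2&\le C[\varphi_m,\varphi_m]+Cr_n\big(1+\Theta\|v_m\|_k^2/\varepsilon\big)\\&\le C[\varphi_m,\varphi_m]+Cr_n .\end{aligned}$$

By Lemma 7, $2V-d_V\le C\tau(V)+CVr_n$ for $2V\le n$. Hence $d_V\le V$ implies $\tau(V)\ge c_0V$, where $c_0$ depends only on $\pi_0$.

Take $M$ and $W_0$ from Theorem 1, and set $W:=\lceil Ln\delta^2\rceil$ with a constant $L\ge W_0$. Note that $W=O(n^{3/5})$. Let $E_\delta$ be the event on which the following three statements hold.

1. If $\|u\|_n\le\delta$, then $d_V\le V$ for $V=W$ and $V=MW$.
2. $\big\|n^{-1}\sum_i\xi_i\delta_{X_i^{(1)}}\big\|_{W,*}^2\le LW/n$.
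3. Each interval $[(l-1)/W,l/W]$ contains at most $2n/(\pi_0W)$ of the points $X_i^{(1)}$.

The first fails with probability at most $C/\sqrt L$, by Lemma 7 and Markov's inequality. The second fails with probability at most $C/L$, because point evaluations have squared dual norm at most $2W$ by (1.3). The third fails with probability $o(1)$, by the Chernoff bound. Fix $L$ so that $\mathbb P(E_\delta)\ge1-\alpha/4$.

Statement 3 and (1.3) imply $\|\phi\|_n\le C\|\phi\|_W$ for all $\phi\in H^1$. With statement 2, this gives

$$\|\nu\|_{W,*}\le\sqrt{LW/n}+C\|u\|_n\le C\delta .$$

Averaging $u$ over the other coordinates with respect to Lebesgue measure shows that $\|\mu+g-f_0\|\le C\delta$ for some $\mu\in\mathcal N$. By (2.2), $[f_0,f_0]\le C\delta^2+\varepsilon\Theta$. Theorem 1 and (3.3) now give

$$\varepsilon\Theta/2\le CW\delta^2+C\delta\sqrt{\delta^2+\varepsilon\Theta}.$$

Thus $\varepsilon\Theta\le CW\delta^2\le Cn\delta^4$, which proves (3.5).

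*Step 3: two applications of (3.5).* Let $\delta_0^2:=\eta\sqrt{\varepsilon/n}$, with $\eta\in(0,1)$ to be chosen. Then $\eta n^{-3/4}\le\delta_0^2\le n^{-1/2}$. Put $\delta_1:=\delta_0\log^2n$ and $\delta_2:=C_2\delta_0$, where $C_2$ is a large constant independent of $\eta$. We work on $E\cap E_{\delta_1}\cap E_{\delta_2}$, which has probability at least $1-\alpha$.

Suppose that $\|u\|_\Pi\le\delta_0$. By (3.4), $\|u\|_n^2\le C\delta_0^2\log^3n\le\delta_1^2$. So (3.5) gives $\Theta\le C\log^8n$. For $n\ge n_0(\eta)$ it follows that

$$r_n\Theta^2\le Cn^{-4/5}\log^{19}n\le\delta_0^2 .$$

Now (3.4) gives $\|u\|_n\le\delta_2$, and a second use of (3.5) gives $\Theta\le C\eta^2$. For small $\eta$ this contradicts $\Theta\ge c_2$. Hence $\|u\|_\Pi>\delta_0$. ∎

The next result shows that Theorem 3 is sharp, including its dependence on $\varepsilon$. One kernel per coordinate is enough, and it does not depend on the target.

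**Theorem 4** *Let $f_*(x)=\sum_{j\in J}f_j^*(x^{(j)})$, where the $f_j^*\in H^2[0,1]$ are not constant. Let $N=p$ and $K_j(x,y)=k_\star(x^{(j)}-y^{(j)})$, with*

$$k_\star(t):=\tfrac12e^{-|t|}+\tfrac12n\varepsilon^{5/2}e^{-|t|/\sqrt\varepsilon}.\tag{3.6}$$

*There are constants $C,D$, depending also on $\operatorname{card}(J)$ and the functions $f_j^*$, such that for $D\sqrt{\log N/n}\le\varepsilon\le n^{-2/5}$, with probability at least $1-\alpha$,*

$$\mathcal E(\hat f^\varepsilon)+\varepsilon\sum_{j\notin J}\|\hat f_j\|_{\mathcal H_j}\le C\sqrt{\frac\varepsilon n}.$$

**Proof.** The upper bound on $\varepsilon$ ensures $k_\star(0)\le1$. Let $\mathcal K$ be the RKHS of $k_\star$, and put $|v|_\varepsilon^2:=\|v\|^2+\varepsilon\|v\|_{\mathcal K}^2$.

For $j\in J$, subtract a constant from $f_j^*$ to obtain $f_j$ with $\langle f_j,1\rangle_{\mathcal K}=0$. Since $\|v\|_\infty\le\|v\|_{\mathcal K}\le C\|v\|_{H^1}$, we have $c\le\|f_j\|_{\mathcal K}\le C$ and $\|f_j\|_{H^2}\le C$. For $j\notin J$, put $f_j=0$. Write

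$$v_j:=\hat f_j-f_j,\qquad\bar v_j:=v_j-\int_0^1v_j,\qquad u:=\hat f^\varepsilon-f_*=m+\sum_j\bar v_j,$$

where $m$ is a constant. Then $\|u\|_\Pi^2\ge\pi_0(m^2+\sum_j\|\bar v_j\|^2)$. Let

$$\Gamma:=\sum_j\|v_j\|_{\mathcal K},\qquad\Gamma':=\sum_{j\notin J}\|v_j\|_{\mathcal K},\qquad Q:=\|u\|_\Pi^2+\varepsilon\sum_{j\in J}\|v_j\|_{\mathcal K}^2+\varepsilon\Gamma'.$$

Note that $|\bar v_j|_\varepsilon^2\le CQ$ for $j\in J$.

Apply Lemma 5 to the dictionary enlarged by the kernel $1$. In this dictionary, $u$ has $\ell_1$-norm at most $|m|+2\Gamma$. Also, by the first bound of Lemma 8, for each coordinate

$$\mathbb E\sup_{|v|_\varepsilon\le1}\langle\xi,v\rangle_n^2\le C\sqrt{n\varepsilon}/n=C\sqrt{\varepsilon/n}.$$

We use Markov's inequality for the coordinates in $J$, and note that $\varepsilon_0\le\varepsilon\le(\varepsilon/n)^{1/4}$. With probability at least $1-\alpha$, both the conclusion of Lemma 5 and the bound

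$$\langle\xi,u\rangle_n\le C(\varepsilon/n)^{1/4}\sqrt Q+2\varepsilon_0\Gamma'\tag{3.7}$$

then hold.

By the definition of the estimator,

$$\frac12\|u\|_n^2+\varepsilon\sum_j\big(\|\hat f_j\|_{\mathcal K}-\|f_j\|_{\mathcal K}\big)\le\langle\xi,u\rangle_n.\tag{3.8}$$

Since $|m|\le\|u\|_n+2\Gamma$, the right side is at most $\frac12\|u\|_n^2+\frac12\varepsilon_0^2+4\varepsilon_0\Gamma$. The sum on the left is at least $\Gamma-2\sum_j\|f_j\|_{\mathcal K}$. Hence $\Gamma\le C$ for $D$ large. Lemma 5 then gives

$$\|u\|_n^2\ge\|u\|_\Pi^2-\varepsilon_0(|m|+2\Gamma)^2\ge\|u\|_\Pi^2-CQ/D.$$

For $j\in J$, the second bound of Lemma 8 gives

$$\varepsilon\big(\|\hat f_j\|_{\mathcal K}-\|f_j\|_{\mathcal K}\big)=\varepsilon\,\frac{\|v_j\|_{\mathcal K}^2+2\langle f_j,\bar v_j\rangle_{\mathcal K}}{\|\hat f_j\|_{\mathcal K}+\|f_j\|_{\mathcal K}}\ge c\varepsilon\|v_j\|_{\mathcal K}^2-C(\varepsilon/n)^{1/4}\sqrt Q .$$

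Substitute the last two displays and (3.7) into (3.8). For $D$ large we obtain $Q\le C(\varepsilon/n)^{1/4}\sqrt Q$, which proves the theorem. ∎

## 4 Appendix

The first two lemmas hold for any dictionary with $K_j(x,x)\le1$.

**Lemma 5** *With probability at least $1-\alpha/4$, for all $v,w$ in the span of the spaces $\mathcal H_j$,*

$$|\langle\xi,v\rangle_n|\le\varepsilon_0\|v\|_{\ell_1},\qquad|\langle v,w\rangle_n-\langle v,w\rangle_\Pi|\le\varepsilon_0\|v\|_{\ell_1}\|w\|_{\ell_1},$$

*where $\varepsilon_0=C\sqrt{\log N/n}$.*

**Proof.** Let $\sigma_i$ be independent random signs, and fix the design and numbers $a_i$. As in Lemma 5 of Koltchinskii and Yuan (2008), the bounded difference inequality and a union bound give

$$\mathbb E\max_j\Big\|\sum_i\sigma_ia_iK_j(X_i,\cdot)\Big\|_{\mathcal H_j}\le C\Big(\log N\sum_ia_i^2\Big)^{1/2}.$$

By symmetrization, with $a_i=\xi_i$, the supremum of $|\langle\xi,v\rangle_n|$ over $\|v\|_{\ell_1}\le1$ has expectation at most $C\sqrt{\log N/n}$. With $a_i=1$ and the contraction inequality (Ledoux and Talagrand, 1991), the same holds for $|\|v\|_n^2-\|v\|_\Pi^2|$. Markov's inequality and polarization finish the proof. ∎

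The next bound is of the type proved by Srebro, Sridharan and Tewari (2010). We derive the direction we need with the randomization used for margin bounds by Schapire et al. (1998) and Langford and Shawe-Taylor (2002).

**Lemma 6** *With probability at least $1-1/n$, for all $v$ in the span of the spaces $\mathcal H_j$,*

$$\|v\|_n^2\le96\|v\|_\Pi^2+r_n\|v\|_{\ell_1}^2,\qquad r_n:=C\,\frac{\log N\log^2n}n .$$

**Proof.** By homogeneity, assume that $v=\sum_jc_jv_j$, where $(c_j)$ is a probability vector and $\|v_j\|_{\mathcal H_j}\le1$. Fix $\eta\in(0,1)$ and put $m:=\lceil36\eta^{-2}\log(2n)\rceil$.

Draw an index $j$ from $(c_j)$, and add to $v_j$ a centered Gaussian process with covariance $K_j$. Let $\mathbb Q_v$ be the law of $m$ independent repetitions of this, and let $G$ be the average of the $m$ resulting functions. Let $\mathbb Q_0$ be the corresponding law for uniform $(c_j)$ and $v_j=0$. By the Cameron–Martin formula,

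$$\mathrm{KL}(\mathbb Q_v\,\|\,\mathbb Q_0)\le m(\log N+1/2).$$

For each $x$, the variable $G(x)-v(x)$ is subgaussian with variance proxy $2/m$. Therefore $\mathbb Q_v\{|G(x)-v(x)|>\eta/3\}\le1/n$.

Let $\Pi_n$ be the empirical distribution of the design. For a fixed set $A$, we have $\mathbb E\exp(n\Pi_n(A)-2n\Pi(A))\le1$. Take $A=\{|G|>2\eta/3\}$. With probability at least $1-n^{-2}$, the $\mathbb Q_0$-average of this exponential is at most $n^2$. On that event, the variational formula for relative entropy gives, simultaneously for all $v$,

$$\mathbb E_{\mathbb Q_v}\big[\Pi_n(A)-2\Pi(A)\big]\le\frac{m(\log N+1/2)+2\log n}n .$$

Hence

$$\Pi_n\{|v|>\eta\}\le2\Pi\{|v|>\eta/3\}+\frac{C\log N\log n}{n\eta^2}.$$

Multiply by $4\eta^2$ and sum over $\eta=2^{-i}$, $1\le i\le\lceil\log_2n\rceil$. The result follows from the pointwise bounds

$$v^2\le n^{-2}+4\sum_\eta\eta^2\mathbf 1\{|v|>\eta\},\qquad\sum_\eta\eta^2\mathbf 1\{3|v|>\eta\}\le12v^2.\qquad∎$$

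The following lemma shows that an accurate estimator cannot have learned a kernel that fits many frequencies. It uses a localized form of the integration by parts of Stein (1981). The notation is that of (3.1).

**Lemma 7** *For $V\le n$ there is a random variable $d_V\ge0$ with the following two properties. Almost surely, for all $\mu_m\in\mathcal N$ and $v_m\in\mathcal H_k$,*

$$2V-d_V\le\sum_{m=1}^{2V}\big(\|\varphi_m-\mu_m-v_m\|_n^2+\|v_m\|_k^2\big).$$

*For every $\delta\ge n^{-1/2}$,*

$$\mathbb E\big[d_V\mathbf 1\{\|u\|_n\le\delta\}\big]\le C\delta\sqrt{nV}.$$

**Proof.** Condition on the design. For a response vector $y\in\mathbb R^n$, let $\Psi(y)$ be the minimal value in (1.1) and $\hat y(y)$ the vector of fitted values. The map $\hat y$ is a proximal map, so it is monotone and $1$-Lipschitz. The derivative of $\Psi$ in a direction $w$ is $\langle y-\hat y,w\rangle_n$. Since the noise has a density, the Jacobian $\nabla\hat y$ exists almost surely. Identify functions with their vectors of values, and define

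$$d_V:=\sum_{m=1}^{2V}\langle\varphi_m,\nabla\hat y\,\varphi_m\rangle_n\ge0 .$$

Given $\mu\in\mathcal N$ and $v\in\mathcal H_k$, decompose $v$ optimally in (3.2). At the responses $y\pm tw$, use $\hat\mu\pm t\mu$ and $\hat f_j\pm tv_j$ as competitors in (1.1). Since

$$\|\hat f_j+tv_j\|_{\mathcal H_j}+\|\hat f_j-tv_j\|_{\mathcal H_j}\le2\theta_j+t^2\|v_j\|_{\mathcal H_j}^2/\theta_j,$$

we get

$$\Psi(y+tw)+\Psi(y-tw)-2\Psi(y)\le t^2\big(\|w-\mu-v\|_n^2+\|v\|_k^2\big).$$

As $t\to0$, the left side divided by $t^2$ tends to $\|w\|_n^2-\langle w,\nabla\hat y\,w\rangle_n$. Take $w=\varphi_m$ and sum over $m$, using $\sum_m\varphi_m^2\equiv2V$. This proves the first claim.

For the second claim, write $d_V=\operatorname{tr}(P\,\nabla\hat y)$ with $P:=n^{-1}\sum_m\varphi_m\varphi_m^{\mathsf T}$. Put $\chi:=\min\{1,(2-\|u\|_n/\delta)_+\}$. In the Euclidean norm, $|\nabla\chi|\le1/(\delta\sqrt n)$, and $|u|\le2\delta\sqrt n$ on the support of $\chi$. The vector field $\chi Pu$ is bounded and Lipschitz. With the scores $s_i:=-q'(\xi_i)/q(\xi_i)$, integration by parts gives

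$$\mathbb E_\xi\big[\chi d_V+\nabla\chi\cdot Pu\big]=\mathbb E_\xi\big[\chi\,s\cdot Pu\big].$$

The scores are independent and centered, with variance $I$. Therefore

$$\mathbb E_\xi[\chi d_V]\le2\|P\|_{\rm HS}\big(1+\delta\sqrt{nI}\big).$$

Finally, by Bessel's inequality,

$$\mathbb E\|P\|_{\rm HS}^2=\sum_{m,m'}\mathbb E\langle\varphi_m,\varphi_{m'}\rangle_n^2\le\sum_{m,m'}\langle\varphi_m,\varphi_{m'}\rangle_\Pi^2+\frac{16V^2}n\le CV.\qquad∎$$

**Lemma 8** *Let $n^{-1/2}\le\varepsilon\le n^{-2/5}$, and let $\mathcal K$ be the RKHS of the kernel (3.6). Then $\|v\|_{\mathcal K}\le C\|v\|_{H^1}$ and, for all $v\in\mathcal K$ and $f\in H^2[0,1]$,*

$$\|v\|_\infty^2\le C\sqrt{n\varepsilon}\,|v|_\varepsilon^2,\qquad\varepsilon|\langle f,v\rangle_{\mathcal K}|\le C\|f\|_{H^2}(\varepsilon/n)^{1/4}|v|_\varepsilon .$$

**Proof.** Put

$$b:=n\varepsilon^2\ge1,\qquad\vartheta:=b\sqrt\varepsilon\le1,\qquad l:=\sqrt{b\varepsilon}\le1,\qquad h:=(n\varepsilon)^{-1/2}.$$

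Then $bh^2=\varepsilon$ and $bh=l=\varepsilon/h$. The kernels $e^{-|t|}$ and $\vartheta e^{-|t|/\sqrt\varepsilon}$ both generate $H^1[0,1]$, with inner products

$$\begin{aligned}(v,w)_1&=\tfrac12\big(\langle v',w'\rangle+\langle v,w\rangle+v(0)w(0)+v(1)w(1)\big),\\(v,w)_2&=\tfrac12\big(b^{-1}\langle v',w'\rangle+l^{-2}\langle v,w\rangle+\vartheta^{-1}(v(0)w(0)+v(1)w(1))\big).\end{aligned}$$

Thus

$$\|v\|_{\mathcal K}^2=2\min_z\big\{(v-z,v-z)_1+(z,z)_2\big\}.$$

It follows that $\|v\|_{\mathcal K}\le C\|v\|_{H^1}$ and $\|v'\|^2\le Cb\|v\|_{\mathcal K}^2$. Inequality (1.3) with $a=h$ gives $\|v\|_\infty^2\le Ch^{-1}|v|_\varepsilon^2$, which is the first bound.

Now let $\|f\|_{H^2}=1$, and let $z$ attain the minimum for $f$. For all $v\in H^1$,

$$\tfrac12\langle f,v\rangle_{\mathcal K}=(f-z,v)_1=(z,v)_2.\tag{4.1}$$

Integration by parts gives $|(f,v)_1|\le C\|v\|_\infty$. Taking $v=z$ in (4.1), we get

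$$\|z'\|^2+l^{-2}\|z\|^2\le C\|z\|_\infty.$$

By (1.3) with $a=l$, this implies $\|z\|_\infty\le Cl$ and $\|z\|\le Cl^{3/2}$.

By (4.1), $(z,v)_2+b^{-1}(f-z,v)_1=\frac12(1+b^{-1})\langle f,v\rangle_{\mathcal K}$. The terms $\langle z',v'\rangle$ cancel on the left side. Since $l/\vartheta=b^{-1/2}$, we obtain

$$|\langle f,v\rangle_{\mathcal K}|\le C\big(l^{-1/2}\|v\|+b^{-1/2}\|v\|_\infty\big)\le Cl^{-1/2}|v|_\varepsilon .$$

It remains to note that $\varepsilon l^{-1/2}=\sqrt{\varepsilon h}=(\varepsilon/n)^{1/4}$. ∎
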